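# The Price of Symmetry in Testing Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk, Shafer and Nouretdinov test probability forecasts with "calibration martingales", whose final value does not depend on the order of the forecasts. Their reason is that miscalibration does not depend on the order either. We ask how much order-independent evidence this restriction can lose. It turns out that it can lose nearly all of it. For $N$ binary forecasts we construct a permutation-invariant event on which an ordinary martingale multiplies its capital by $2^{N-O(\sqrt{N\log N})}$, whereas no calibration martingale can guarantee more than $1+o(1)$. With $q$ labels, the largest factor that can be lost lies between $q^{N-O(\sqrt N)}$ and $q^N$. We also construct a finitarily calibrated probability machine against which there is exponentially strong permutation-invariant evidence; for Venn probability machines this is impossible.

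## 1 Introduction

A forecaster sees objects $x_1,\dots,x_N$ one at a time and announces a probability $p_n$ for the label $y_n$ of each. In this section, which is informal, the labels are binary. The forecasts can be tested by betting against them: a tester who starts with one unit, never risks debt, and ends with a large capital has strong evidence that they are wrong. The capital process is called a game martingale.

Calibration compares forecasts with frequencies, so it is unaffected by shuffling the steps. Vovk, Shafer and Nouretdinov [1] therefore admit only those game martingales that are themselves unaffected by shuffling. Their definition of a calibrated machine rests on this choice.

Two different things can be symmetric here: the *event* that discredits the forecaster, and the *test* that detects it. For a fixed i.i.d. null hypothesis the difference does not matter, since a test can be averaged over permutations. In forecasting, averaging is not available. A later object or forecast may reveal an earlier label, and so a permuted martingale need not be a martingale. Can the test be made symmetric in some other way, at a moderate cost?

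There is a crude way of doing this, which ignores the event altogether and loses a factor of at most $2^N$ (§2). Our main result (§3) says that in the worst case no method has a better exponent. In §4 we explain the construction. In §5 we show that the difference between symmetric events and symmetric tests changes the class of calibrated machines, and in §6 that it also arises in testing calibration over a family of reference classes. Earlier work is discussed in §7. The longer proofs are collected in the appendix.

## 2 Symmetric events and symmetric tests

The object space $\mathbf X$ is infinite, except in §5. The label space has $q\ge2$ elements and is identified with $\mathbb Z_q$. A *record* is a finite sequence of steps $(x_i,p_i,y_i)$, where $x_i$ is an object, $p_i$ a probability measure on the labels, and $y_i$ a label. The empty record is $\square$. When $q=2$ we identify $p_i$ with the probability it gives to $1$.

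As in [1], a *game $N$-martingale* is a real function $M$ on records of length at most $N$ such that
$$
M(\omega)=\sum_y p(y)\,M(\omega,(x,p,y)) \tag{1}
$$
for all $x$, all $p$, and all $\omega$ shorter than $N$. It is a *calibration $N$-martingale* if it is nonnegative and its values on records of length $N$ are invariant under permutations of the steps.

An *event* is a set of records of length $N$; it is *symmetric* if it is closed under permutations of the steps. Its upper probability [2] is
$$
\mathbb P(E):=\inf\{M(\square): M\text{ is a nonnegative game $N$-martingale},\ M\ge1\text{ on }E\}.
$$
We write $\mathbb P_{\rm cal}(E)$ for the same infimum over calibration $N$-martingales, so that $\mathbb P(E)\le\mathbb P_{\rm cal}(E)\le1$. The reciprocals of these numbers are the factors by which the two kinds of tester can be sure to multiply their capital if $E$ happens. For a symmetric $E$ with $\mathbb P(E)>0$, we call $\mathbb P_{\rm cal}(E)/\mathbb P(E)$ its *price of symmetry*.

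The standard uniform mixture gives an upper bound on the price.

**Proposition 1** *If $E$ is symmetric and each of its records contains at most $d$ different pairs $(x_i,p_i)$, then*
$$
\mathbb P_{\rm cal}(E)\le\min\{q^N,(N+1)^{(q-1)d}\}\,\mathbb P(E).
$$

Our lower bounds use two properties of a calibration $N$-martingale $M$. Summing out the last labels by (1) shows that $M$ is permutation-invariant at every length, and both properties follow.

**(A)** If $\omega$ has length $n$, then $M(\omega,\cdot)$ is a calibration $m$-martingale for every $m\le N-n$.

**(B)** Suppose that $M(\square)=1$ and that all forecasts are uniform (we then omit them from the notation). For $m\le N$,
$$
B(y_1,\dots,y_m\mid x_1,\dots,x_m):=q^{-m}M\big((x_i,y_i)_{i\le m}\big)
$$
is a probability distribution on $\mathbb Z_q^m$. Its marginal on a set $U$ of positions is $q^{-|U|}M((x_i,y_i)_{i\in U})$. In particular, this marginal does not depend on the objects outside $U$.

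## 3 Evidence that symmetric tests cannot use

We first describe one block of the construction. Fix positive integers $k$ and $a$, and call the numbers $1,\dots,2a$ *slots*. A *query* is a pair $(T,v)$, where $T$ is a set of $k$ slots and $v\notin T$ is a slot; its *members* are the slots in $T\cup\{v\}$. An object is a pair $(i,\tau)$, where $i$ is a slot and $\tau$ is a *table* assigning an element of $\mathbb Z_q$ to every query.

Objects $(i,\tau_i)$ that occupy all the members of a query determine its *answer*,
$$
\sum_{i\in T\cup\{v\}}\tau_i(T,v)\in\mathbb Z_q .
$$
A sample $((i,\tau_i),y_i)_{i\in U}$ with distinct slots is *unanimous* if every query $(T,v)$ with all members in $U$ has answer $y_v$. Thus any $k$ objects of a unanimous sample, together with a further object, reveal the label of that object.

The event $E_{N,k}$ consists of several such blocks. Put $m_0:=N$ and, for $j=1,2,\dots$,
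$$
a_j:=\lfloor m_{j-1}/2\rfloor,\qquad n_j:=\Big\lfloor\frac{\sqrt{a_jk}}{14q}\Big\rfloor,\qquad m_j:=m_{j-1}-n_j, \tag{2}
$$
for as long as $n_j>k$. Let $J\ge0$ be the number of indices accepted. Block $j$ has parameters $k,a_j$ and its own copy in $\mathbf X$ of the finite set of objects just described. A record is in $E_{N,k}$ if all its forecasts are uniform and it consists, in any order, of

- a unanimous sample of size $n_j$ from block $j$, for each $j\le J$;
- $m_J$ copies of a further dummy object, with arbitrary labels.

**Theorem 1** *For all positive integers $N$ and $k$, the symmetric event $E_{N,k}$ satisfies*
$$
\mathbb P(E_{N,k})\le q^{-N+150q\sqrt{kN}},\qquad
\mathbb P_{\rm cal}(E_{N,k})\ge\exp\big(-150q\,2^{-k}\sqrt N\big).
$$

Taking $k=\lceil2\log_2N\rceil$ and $k=1$, respectively, and using Proposition 1, we obtain the two parts of the following statement.

**Corollary 1** *Fix $q$ and let $N\to\infty$.*

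1. *There are symmetric events with $\mathbb P(E)\le q^{-N+O(\sqrt{N\log N})}$ and $\mathbb P_{\rm cal}(E)\ge1-O(N^{-3/2})$.*
2. *The supremum of the price of symmetry over all symmetric events is at least $q^{N-O(\sqrt N)}$ and at most $q^N$.*

**Remark** Objects are not essential. Call a martingale or an event *object-free* if it depends only on forecasts and labels. The construction uses finitely many objects $x$. Replace them by distinct forecasts $p_x$ with $e^{-\epsilon/N}\le q\,p_x(y)\le e^{\epsilon/N}$ for all $y$. Multiplication by $\prod_i q\,p_{x_i}(y_i)$ turns object-free martingales for the forecasts $p_x$ into martingales for the objects $x$ with uniform forecasts. This operation is invertible and preserves symmetry, and the proof of Theorem 1 involves no other records. The theorem therefore holds for object-free events and martingales, with both bounds weakened by $e^{\epsilon}$, where $\epsilon>0$ is arbitrary.

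## 4 Discussion of the construction

In this section $q=2$ and all forecasts are $1/2$. We begin with a small example, a secret-shared variant of the three-party process of Baumeler, Feix and Wolf [3].

Draw independent fair labels $y_1,y_2,y_3$. Then draw $s_1,s_2,s_3\in\mathbb Z_2^2$ uniformly subject to
$$
s_1+s_2+s_3=(y_1+y_2,\;y_2+y_3), \tag{3}
$$
and put $x_i:=(i,s_i)$. In whatever order these examples arrive, (3) determines the last label before it is disclosed. An ordinary tester can therefore double the initial capital.

A calibration martingale gains nothing on average. By (B), its Fourier expansion has the form
$$
M=M(\square)+\sum_{U\ne\emptyset}c_U\big((x_i)_{i\in U}\big)\,(-1)^{\sum_{i\in U}y_i}.
$$
A term with $|U|\le2$ has mean zero, because any two of the objects are jointly independent of the labels. The term with $|U|=3$ has mean zero, because flipping all three labels preserves (3) and changes its sign. Hence
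$$
\mathbb E\,M=M(\square), \tag{4}
$$
and the same holds after the first one or two examples.

Independent copies of this example give a price of $2^{\lfloor N/3\rfloor}$. In Theorem 1 almost every label is predictable, and parities are no longer hidden: any $k+1$ objects of a block reveal all of their labels. What stops the tester now is the requirement that the capital stay nonnegative on records *outside* the event.

The intuition is as follows. Regard $B$ as a device that guesses labels, and suppose that its guesses tend to agree with the answers. Present it with $a$ objects from a unanimous sample and $a$ extra objects. Arrange that each extra object extends the sample unanimously, while the extra objects by themselves reveal nothing. By (B), the guesses for the extra objects taken together are no better than chance. Also by (B), each extra object is treated exactly like a member of the sample. This limits the advantage to order $a^{-1/2}$ per label, which is too little to exploit in a block of about $\sqrt a$ examples. The part of the horizon not yet used supplies the room for the extra objects, and this explains the block sizes (2).

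**Remark** For $k=1$, no choice of block sizes improves the term $\sqrt N$. For two steps $i,j$ in the same block and different slots, let $\epsilon_{ij}=1$ if $y_i+y_j$ equals the sum of the answers to the two queries with these members, and $\epsilon_{ij}=-1$ otherwise. For other pairs let $\epsilon_{ij}=0$. For a set $V$ of steps, consider the matching polynomial (cf. [4])
$$
M(V):=\sum_{\text{matchings }\mu\text{ on }V}\ \prod_{ij\in\mu}\frac{\epsilon_{ij}}{4N}
=M(V-v)+\sum_{u\in V-v}\frac{\epsilon_{uv}}{4N}M(V-v-u).
$$
The recursion gives (1) and, by induction, $M(V)/M(V-v)\in[1/2,3/2]$. So $M$ is a calibration martingale. On the event it is at least $\prod_j\prod_{i<n_j}(1+i/(6N))$. On the other hand, the event has upper probability at least $2^{-N+J+m_J}$, since the dummy labels and the first label of each block can be left free. The price is therefore at most
$$
2^{N-J-m_J}\exp\Big(-c\sum_j\frac{n_j(n_j-1)}N\Big)
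$$
for a constant $c>0$. By the Cauchy–Schwarz inequality this is $2^{N-\Omega(\sqrt N)}$. We do not know whether $\sqrt N$ is the right order for arbitrary events.

## 5 A calibrated machine that can be refuted

A *probability machine* outputs a list $P_n$ of $K$ forecasts after seeing the past examples and $x_n$. A *selection* is a record obtained by choosing one $p_n\in P_n$ at every step. For a finite object space, the definition in [1] amounts to the following. The machine is *finitarily calibrated* if
$$
\mathbb E_{Q^N}\min_{\text{selections}}M\le1 \tag{5}
$$
for every $N$, every distribution $Q$ of the examples, and every object-free[^1] calibration $N$-martingale with $M(\square)=1$.

If one starts from symmetric events, the natural requirement is instead
$$
Q^N\{\text{every selection lies in }E\}\le\mathbb P(E) \tag{6}
$$
for all symmetric object-free $E$.

Venn probability machines satisfy (6), by the usual backward argument (cf. [5], Chapter 6). Let $p_n$ be the forecast computed with the true label. Given the bag of all $N$ examples, the examples after the $n$th, and the group containing the $n$th, the label $y_n$ has distribution $p_n$. An object-free game martingale evaluated on the reversed record therefore has mean $M(\square)$, and reversal preserves $E$.

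For general machines, (5) is very far from implying (6).

**Theorem 2** *Let objects and labels be binary. There exist a finitarily calibrated machine with $K=3$, a distribution $Q$, and symmetric object-free events $E_N$ such that*
$$
\mathbb P(E_N)\le0.51^{\lfloor N/30\rfloor}
\qquad\text{and}\qquad
Q^N\{\text{every selection lies in }E_N\}\to1 .
$$

The machine writes the objects of example (3) into the low-order digits of its forecasts. Its lists are not narrow, and its only purpose is to separate the two definitions.

The gap closes if the equality in (1) is relaxed to "$\ge$". Indeed, start from the indicator of $E$ and define $V(\omega):=\sup_{x,p}\sum_yp(y)V(\omega,(x,p,y))$ backwards. This is a permutation-invariant supermartingale with $V(\square)=\mathbb P(E)$. Without symmetry a supermartingale can be completed to a martingale at no cost, by keeping the money it discards. Theorem 1 shows that with symmetry this completion can cost $q^{N-O(\sqrt N)}$.

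## 6 Reference classes

The event $E_{N,k}$ was designed for the lower bound. A weaker form of the same phenomenon occurs for a more familiar kind of event. Let $q=2$ and let $H$ be a family of subsets of $\mathbf X$, regarded as reference classes. Let $E_N(H)$ be the event that all forecasts are $1/2$ and yet, for some $h\in H$, every label in $h$ is $1$ and every label outside $h$ is $0$.

**Theorem 3** *There are finite families $H_N$ such that*
$$
\mathbb P(E_N(H_N))\le2^{-N+O(N\log\log N/\log N)},\qquad
\mathbb P_{\rm cal}(E_N(H_N))\ge2^{-O(N/\log N)} .
$$

In terms of logarithmic loss, an on-line learner can predict any labels generated by a member of $H_N$ with a total loss of $o(N)$ bits. Every learner whose total loss is independent of the order of the examples loses $N-o(N)$ bits on some such sequence, even if it knows $N$.

## 7 Comparisons

In classical statistics, restriction to invariant tests is justified by averaging over a group, as in the Hunt–Stein theorem [6]. Theorem 1 says that the analogous statement for game martingales fails by almost the largest possible factor. For bounded payoffs without side information, the sequential bets with order-independent final wealth are characterized in [7, Proposition 7]. Our lower bounds depend on the side information carried by objects or forecasts.

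Property (B) says that a calibration martingale is a no-signalling box in the sense of Popescu and Rohrlich [8], with objects as inputs and labels as outputs. Distributions satisfying (4) correspond to classical processes without a causal order. With two parties such processes are mixtures of ordered ones [9]; with three they need not be [3, 10]. These are the closest precedents for our results. Kunjwal and Oreshkov [11] obtain a factor of $2$ with three parties. Baumeler, Gilani and Rashid [12] obtain a factor tending to $2$ with many parties, against a wider class of strategies. In those games a party may consult its own input before answering, so they are not identical to ours. In our setting, repeating the three-party example gives a price of about $2^{N/3}$, and we know of no earlier separation with the optimal exponent.

In on-line learning, $2^N\mathbb P(E_N(H))$ is an instance of the contextual Shtarkov sum of Liu, Attias and Roy [13]. It is known that classes with a small mistake bound may admit no good prior distribution on hypotheses [14, 15]. The proof of Theorem 3 borrows from Feldman and Xiao [14] the use of lines over a finite field. Bounds for priors apply to mixtures of fixed hypotheses, whereas Theorems 1 and 3 apply to all symmetric martingales with a finite horizon.

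We also use additive secret sharing, moment bounds via exchangeable pairs in the manner of Chatterjee [16], von Neumann's extraction of fair bits [17], and the enumeration of mistake times from [18].

## Appendix: Proofs

### Proof of Proposition 1

On records containing a label of forecast probability zero, let $M$ be a large constant. On other records put
$$
M:=\prod_{v=(x,p)}\int\prod_{i:(x_i,p_i)=v}\frac{\pi(y_i)}{p(y_i)}\,d\pi ,
$$
where $\pi$ is uniformly distributed on the simplex of probability measures on the support of $p$. This is a calibration martingale with $M(\square)=1$.

Let $\omega\in E$ be a record of the second kind. Suppose that $v$ occurs $n_v$ times in it and that the forecast in $v$ has support of size $q_v$. Keep the objects and forecasts of $\omega$ and draw the labels independently from the forecasts. Let $\Pi$ be the probability that every $v$ receives the same label counts as in $\omega$. All such outcomes are permutations of $\omega$, so $\Pi\le\mathbb P(E)$. The uniform mixture makes all vectors of counts equally likely, and hence
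$$
M(\omega)=\frac1\Pi\prod_v\binom{n_v+q_v-1}{q_v-1}^{-1}.
$$
Each binomial coefficient is at most $\min\{q^{n_v},(N+1)^{q-1}\}$. Rescaling $M$, and letting the constant tend to infinity, gives the claim. ∎

### Proof of Theorem 1

**Lemma 1** *Let $k<n\le\sqrt{ak}/(14q)$. For every calibration $2a$-martingale $M$ there is a unanimous sample $S$ of size $n$ with $M(S)\le(1+2^{1-k})M(\square)$.*

**Proof** The assumptions imply $n<a$. If $M(\square)=0$, then $M$ vanishes on all records with uniform forecasts. So assume that $M(\square)=1$.

*Step 1: keys.* A *key* is a function $\kappa$ from queries to $\mathbb Z_q$. Given $\kappa$, draw tables $\tau_1,\dots,\tau_{2a}$ uniformly, subject to every query having the answer prescribed by $\kappa$. Then draw $y\in\mathbb Z_q^{2a}$ from $B(\cdot\mid(i,\tau_i)_{i\le2a})$. Let $R_\kappa$ be the law of $y$. This family is *local*: the law of $(y_i)_{i\in U}$ depends only on the values of $\kappa$ at queries with all members in $U$.

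To see this, note that the table entries for different queries are independent. If a query has a member outside $U$, its entries in the tables $\tau_i$, $i\in U$, are independent and uniform whatever its answer. Locality now follows from (B).

A permutation $\rho$ of the slots acts by $(\rho y)_{\rho(i)}=y_i$ and $(\rho\kappa)(\rho T,\rho v)=\kappa(T,v)$. Let $\bar R_\kappa$ be the law of $\rho^{-1}y$, where $\rho$ is uniform and $y\sim R_{\rho\kappa}$. The family $\bar R_\kappa$ is local and commutes with permutations of the slots.

*Step 2: the first experiment.* Draw $\sigma\in\mathbb Z_q^{2a}$ uniformly, put $\kappa_\sigma(T,v):=\sigma_v$, and draw $y\sim\bar R_{\kappa_\sigma}$. Write $\mathbb E$ for expectation in this experiment. The variables
$$
\xi_i:=\mathbf 1\{y_i=\sigma_i\}-1/q
$$
are exchangeable. Put $c_\ell:=\mathbb E\,\xi_1\cdots\xi_\ell$. A query has $k+1$ members, so by locality $(y_1,\dots,y_k)$ is independent of $\sigma$. Therefore $c_1=\dots=c_k=0$, and
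$$
q^n\Pr\{y_i=\sigma_i\text{ for all }i\le n\}
=\mathbb E\prod_{i\le n}(1+q\xi_i)
=1+\sum_{\ell=k+1}^n\binom n\ell q^\ell c_\ell . \tag{7}
$$
Conditioning on $\sigma$, $\rho$ and the tables, and using (B), we see that the left-hand side is an average of values of $M$ on unanimous samples of size $n$. It suffices to bound the sum in (7) by $2^{1-k}$.

*Step 3: the second experiment.* Let $A:=\{1,\dots,a\}$ and $A':=\{a+1,\dots,2a\}$. Put
$$
Z:=\sum_{i\in A}\xi_i,\qquad W:=\sum_{v\in A'}\xi_v .
$$
Repeat the first experiment with the key changed to $0$ on all queries whose members lie in $A'$, and write $\mathbb E'$ for the new expectation. Locality has two consequences.

- The vector $(y_v)_{v\in A'}$ is now independent of $\sigma$. So $W$ is a sum of $a$ independent centred Bernoulli variables.
- For each $v\in A'$, the law of $(\xi_i)_{i\in A\cup\{v\}}$ is unchanged. Indeed, a query has at least two members, so none of the altered queries lies within $A\cup\{v\}$.

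Let $\ell\ge2$ be even and put $z:=(\mathbb EZ^\ell)^{1/\ell}$. Subtracting an independent copy from $W$ does not decrease its $\ell$th moment, and gives a sum of $a$ independent symmetric variables bounded by $1$. Comparison with Gaussian moments yields $\mathbb E'W^\ell\le(a\ell)^{\ell/2}$. By Hölder's inequality,
$$
a\,\mathbb E[\xi_{a+1}Z^{\ell-1}]=\mathbb E'[WZ^{\ell-1}]\le\sqrt{a\ell}\;z^{\ell-1}. \tag{8}
$$

*Step 4: moments of $Z$.* In the first experiment put $Z_*:=Z-\xi_1+\xi_{a+1}$. The pair $(Z,Z_*)$ is exchangeable, $|Z-Z_*|\le1$, and $z^\ell=a\,\mathbb E[\xi_1Z^{\ell-1}]$. By the mean value theorem,
$$
\begin{aligned}
z^\ell-a\,\mathbb E[\xi_{a+1}Z^{\ell-1}]
&=\frac a2\,\mathbb E\big[(Z-Z_*)(Z^{\ell-1}-Z_*^{\ell-1})\big]\\
&\le\frac{a\ell}2\,\mathbb E\big[Z^{\ell-2}+Z_*^{\ell-2}\big]\le a\ell\,z^{\ell-2}.
\end{aligned}
$$
Together with (8) this gives $z^2\le\sqrt{a\ell}\,z+a\ell$, whence $z\le2\sqrt{a\ell}$. Thus $\mathbb EZ^{2j}\le(8aj)^j$ for all $j\ge1$. Since $j^j/(2j)!\le1/j!$, for real $\lambda$ we have
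$$
\mathbb Ee^{\lambda Z}\le2\,\mathbb E\cosh(\lambda Z)\le2e^{8a\lambda^2}. \tag{9}
$$

*Step 5: the coefficients.* For complex $\theta$ let
$$
F(\theta):=\mathbb E\prod_{i\in A}(1+\theta\xi_i)=\sum_{\ell=0}^a\binom a\ell c_\ell\theta^\ell .
$$
The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and (9) give $|F(\theta)|\le2e^{9a|\theta|^2}$. For $1\le\ell\le a$, Cauchy's estimate on the circle of radius $\sqrt{\ell/(18a)}$ gives
$$
\binom a\ell|c_\ell|\le2\Big(\frac{18ea}{\ell}\Big)^{\ell/2}\le2\Big(\frac{49a}\ell\Big)^{\ell/2}.
$$
Since $\binom n\ell\le(n/a)^\ell\binom a\ell$, for $k<\ell\le n$ we obtain
$$
\binom n\ell q^\ell|c_\ell|\le2\Big(\frac{7qn}{\sqrt{a\ell}}\Big)^\ell\le2\cdot2^{-\ell}.
$$
Summing over $\ell>k$ completes the proof of the lemma. ∎

*The number of blocks.* An accepted block has $n_j\ge2$, so rounding down in its definition loses a factor of at most $3/2$. Also $a_j\ge m_{j-1}/3$. Hence $n_j\ge\sqrt{m_{j-1}k}/(37q)$ and
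$$
\sqrt{m_{j-1}}-\sqrt{m_j}\ge\frac{n_j}{2\sqrt{m_{j-1}}}\ge\frac{\sqrt k}{74q}.
$$
It follows that $J\le74q\sqrt{N/k}$. The stopping rule gives $\sqrt{\lfloor m_J/2\rfloor k}<14q(k+1)\le28qk$, so $m_J\le1568q^2k$. Therefore $m_J\le\sqrt{m_JN}\le40q\sqrt{kN}$.

*The bound on $\mathbb P$.* The tester watches the first $k$ objects that arrive from each block. Every later object of that block determines, together with these $k$, an answer for its own label. The tester stakes everything on this answer, making no bet if the slots coincide or the forecast is not uniform. On $E_{N,k}$ the capital is multiplied by $q$ exactly $N-Jk-m_J$ times, and $Jk+m_J\le114q\sqrt{kN}$.

*The bound on $\mathbb P_{\rm cal}$.* Let $M$ be a calibration $N$-martingale with $M\ge1$ on $E_{N,k}$. We build a record block by block. Before block $j$ there remain $m_{j-1}\ge2a_j$ steps. By (A) and Lemma 1, we can append a unanimous sample of size $n_j$ that multiplies $M$ by at most $1+2^{1-k}$. By (1), we can then choose the dummy labels so that $M$ does not increase. The resulting record lies in $E_{N,k}$, and so
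$$
M(\square)\ge(1+2^{1-k})^{-J}\ge\exp\big(-148q\,2^{-k}\sqrt N\big). \qquad∎
$$

### Proof of Theorem 2

*The machine.* Divide the steps into pairs $(2t-1,2t)$. A pair is *good* if its examples are $(0,0)$ and $(1,1)$, in either order; its *bit* is then $y_{2t}$. Step $2t$ is *promising* if $x_{2t-1}=y_{2t-1}\ne x_{2t}$. This is known before $y_{2t}$ is disclosed. A pair is good exactly when its second step is promising and $y_{2t}=x_{2t}$.

Divide the good pairs into consecutive *cycles* of seven. The first four bits of a cycle define $s_1,s_2\in\mathbb Z_2^2$. Call the other three $b_1,b_2,b_3$, and put
$$
s_3:=s_1+s_2+(b_1+b_2,\;b_2+b_3). \tag{10}
$$
Fix distinct numbers $w(j,i,s)\in(0,0.01]$ for $j\ge1$, $i\in\{1,2,3\}$ and $s\in\mathbb Z_2^2$.

Suppose that step $2t$ is promising and that its pair, if good, would supply $b_i$ in cycle $j$. The machine computes $s_i$, using $b_3=x_{2t}$ if $i=3$, and outputs
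$$
\big\{\,1-x_{2t},\ \tfrac12-w(j,i,s_i),\ \tfrac12+w(j,i,s_i)\,\big\}.
$$
At all other steps it outputs $\{0,1\}$.

*Calibration.* Fix $N$, an arbitrary $Q$, and $M$ as in (5). It suffices to find a random selection on which $M$ has mean $1$. Call a step *active* if it supplies some $b_i$.

At an inactive step the forecast $p_n=y_n$ is available, and we select it. By symmetry and (1), deleting such a step does not change $M$.

At an active step write $u=(j,i,s_i)$, and let $p_u^\pm$ be the forecasts $\frac12\pm w(u)$. If the label is $b$, select $p_u^\pm$ with probability $p_u^\pm(b)$; these two probabilities sum to $1$. Given the data, the mean of $M$ is
$$
M'\big((u_l,b_l)_l\big):=\sum_{(e_l)}M\big((p_{u_l}^{e_l},b_l)_l\big)\prod_lp_{u_l}^{e_l}(b_l),
$$
where $l$ runs over the active steps and $e_l\in\{+,-\}$. The function $M'$ is nonnegative and symmetric. By (1) for $M$, it satisfies (1) with objects $u_l$ and forecasts $1/2$.

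Condition on which pairs are good. Whatever $Q$ is, their bits are independent and fair. So the active examples of different cycles are independent, and those of each cycle are distributed as in example (3), the last cycle possibly being incomplete. Applying (A) and (4) cycle by cycle gives $\mathbb EM'=1$, which proves (5).

*The evidence.* Put $L:=\lfloor N/30\rfloor$. Let $E_N$ consist of the records with at least one of the following properties:

- some label has forecast probability zero;
- for every $j\le L$, exactly three forecasts have the form $\frac12\pm w(j,i,s_i)$, one for each $i$, and their labels $b_i$ satisfy (10).

This event is symmetric and object-free. When the third forecast of a cycle arrives, at most one label is compatible with (10). Staking everything on that label multiplies the capital by at least $1/0.51$ if it occurs. A label of probability zero can be made to pay $1$ at no cost, after which betting stops. Hence $\mathbb P(E_N)\le0.51^L$.

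Let $Q$ be uniform on $\{(0,0),(1,1)\}$. Every promising step then completes a good pair, and pairs are good independently with probability $1/2$. Since $7/30<1/4$, at least $L$ cycles are completed with probability tending to $1$. In that case every selection lies in $E_N$. ∎

### Proof of Theorem 3

For large $N$ put $n:=\lfloor\frac14\log_2N\rfloor$, $r:=2^n$ and $J:=\lfloor(N-r^2)/n\rfloor$. Embed in $\mathbf X$ $J$ disjoint copies of the plane $\mathbb F_r^2$. A member of $H_N$ is a union of non-vertical lines, one from each plane.

*The bound on $\mathbb P$.* Predict $1$ at points already seen with label $1$ and on the line through two such points in the same plane; elsewhere predict $0$. On $E_N(H_N)$ this rule makes at most $2J$ mistakes. For each set of at most $2J$ steps, invest $2^{-N}$ in staking everything, at every step, on the rule being wrong exactly at the steps of that set. This gives
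$$
\mathbb P(E_N(H_N))\le2^{-N}\sum_{i\le2J}\binom Ni\le2^{-N}\Big(\frac{eN}{2J}\Big)^{2J},
$$
which is the first bound.

*The bound on $\mathbb P_{\rm cal}$.* Consider one plane and a calibration $r^2$-martingale $M$. We claim that $M(S)\le2M(\square)$ for some sample $S$ of size $n$ labelled by a line. As before, we may assume that $M(\square)=1$.

Let $t$ be the random labelling of the plane obtained by presenting all its points to $B$. Deleting repeated examples from a sample can only increase its $B$-probability. So, by (B), every sample $S$ of size $n$ labelled by a line satisfies
$$
M(S)\le2^n\Pr\{t\text{ agrees with }S\}.
$$

Choose a non-vertical line uniformly, and then draw $n$ independent examples. Each is, with equal probabilities, a uniform point on the line labelled $1$ or a uniform point off it labelled $0$. For a fixed $t$ and a fixed line, the probability of agreement is $2^{-n}(1+\alpha)^n$, where $\alpha\in[-1,1]$ is the mean of $t$ on the line minus its mean off the line. Equivalently,
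$$
\alpha=\frac r{r-1}\,\big(\text{mean of $t$ on the line}-\text{mean of $t$ on the plane}\big).
$$
The ordinates of a random line at different abscissas are uniform and pairwise independent. Hence $\mathbb E\alpha=0$ and $\mathbb E\alpha^2\le1/r$. Since $(1+\alpha)^n\le1+n\alpha+2^n\alpha^2$, we get $\mathbb EM(S)\le2$, proving the claim.

Now let $M$ be a calibration $N$-martingale with $M\ge1$ on $E_N(H_N)$. Using (A), apply the claim to the $J$ planes in turn; at least $r^2$ steps remain each time. Fill the remaining steps, of which there are fewer than $r^2+n$, by repeating an earlier example. Each such step at most doubles $M$. The resulting record lies in $E_N(H_N)$, so $M(\square)\ge2^{-J-r^2-n}=2^{-O(N/\log N)}$. ∎

[^1]: The martingales in [1] formally take objects as arguments, but the validity theorem for Venn machines needs the object-free reading. To see this, let $x_i=y_i$ be fair bits, take the taxonomy with one group, and let $M=\prod_i(1+(2x_i-1)(y_i-p_i))$. For $N=2$ the left-hand side of (5) is $5/4$.
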